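# The critical number of particles for a self-tuned particle filter in a static Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The particle filter of Chopin (2000) follows a sequence of partial posteriors. It moves its $H$ particles by one independent Hastings-Metropolis step, whose Gaussian proposal is fitted to these same particles. We ask how many particles keep this feedback loop stable when the dimension $K$ is large. For the Gaussian location model, with small batches of observations fixed in advance, the answer is $K^{3/2}$, up to logarithmic factors. Below this size the fitted moments break down, whatever the acceptance rule. Between $K^{3/2}$ and $K^2$ they remain accurate, on average over the coordinates, for polynomially many stages, provided that the fitted eigenvalues are bounded below and the number of replicates of a particle is capped. The total standardized error is then of order $K^2/H$, again up to logarithmic factors. The safeguarded filter can thus run with far fewer particles than its proposal has parameters.

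*Key words:* Adaptive proposals, Hastings-Metropolis, High dimension, Importance sub-sampling, Overfitting, Particle filter methods.

## 1 Introduction

The ISIS algorithm of Chopin (2000), later renamed IBIS, carries a particle system through the partial posteriors $\pi(\theta|y_{1:n})$ of a static model. After each batch of observations, the particles are reweighted, resampled, and moved once. The move needs no tuning, since its proposal is the normal law with the mean and covariance of the current particles. Errors in the particles therefore pass into the proposal, and from there into the next particles. Chopin (2000, §4.3) leaves the number of particles to empirical calibration. We determine how it must grow with the dimension $K$ for this loop to be stable.

Available theory does not cover this question. Beskos et al. (2016) prove that, for a class of such algorithms, adaptation leaves the asymptotic variance unchanged, the dimension and the number of stages being fixed. They also examine the effect of dimension on a single move started from exact draws. The finite-sample bounds of Marion et al. (2025) and Le Fay et al. (2026) concern prescribed kernels, and depend on a mixing time or a spectral gap. Song and Lam (2026) describe the covariance spectrum after one resampling step with exogenous weights. On the empirical side, Karamanis (2023) reports that an independent proposal overfitted to the particles may give poor estimates despite high acceptance rates.

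Two answers suggest themselves. A covariance matrix can be estimated from $H\gg K$ exact draws. However, the normal law fitted to such draws lies at Kullback-Leibler divergence about $K^2/(4H)$ from its target, and independence samplers may be exponentially slow in this divergence (Brown, 2026). An argument based on mixing thus calls for $H$ of order $K^2$.

We show that the critical size is $K^{3/2}$, for the Gaussian location model and a fixed schedule of small batches. Our lower bound applies to the original move, and to any other way of accepting or rejecting its proposals. Our matching upper bound needs two safeguards, and uses no mixing property. The exponent $3/2$ has an empirical precedent in optimization: Bosman et al. (2013) recommend populations of this order for a Gaussian estimation-of-distribution algorithm. That selection followed by refitting acts as a descent step is also familiar in that field (Ollivier et al., 2017).

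Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, a prime denotes transposition, and $\mu(f)=\int f\,d\mu$.

Section 2 describes the algorithm and the measure of error. Section 3 states and discusses the two theorems, which are proved in the appendix.

## 2 The ISIS algorithm in a Gaussian model

### 2.1 Partial posteriors

Let the $y_i$ be independent $\mathcal N(\theta_0,I_K)$ observations, and take a flat prior. This is the local asymptotic form of a regular model. It is also a favourable case for the move step, since the proposal family contains every target.

Given $\delta>0$ and $n_0\ge K/\delta$, set

$$n_t=n_{t-1}+\lceil\delta n_{t-1}/K\rceil,\qquad \pi_t=\pi(\theta|y_{1:n_t})=\mathcal N(\bar y_{n_t},I/n_t).$$

This geometric schedule replaces the empirical stopping rule of Chopin (2000, §4.2). It gives the logarithm of the incremental weight a variance of order $\delta$. The final sample size is $N=n_T$.

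### 2.2 The algorithm and two safeguards

Steps 1 to 3 below are repeated for $t=1,\dots,T$.

0. **Initialization.** Draw $H$ independent particles from $\pi_0$. Call $\mu_0$ their empirical law.
1. **Reweighting.** Form the probability $\nu_t\propto(\pi_t/\pi_{t-1})\mu_{t-1}$. Let $q_t$ be the normal law with the mean and covariance of $\nu_t$.
2. **Resampling.** Draw $\theta_1^r,\dots,\theta_H^r$ independently from $\nu_t$.
3. **Move.** For each $j$, draw $\theta_j^p\sim q_t$, and let it replace $\theta_j^r$ with probability $\min\{1,(\pi_t/q_t)(\theta_j^p)/(\pi_t/q_t)(\theta_j^r)\}$. Call $\theta_j^m$ the result, and $\mu_t$ the empirical law of the $\theta_j^m$.

We consider two safeguards.

- **Floor $\kappa$.** The eigenvalues of the covariance of $q_t$ that lie below $1/(\kappa n_t)$ are raised to this value.
- **Cap $M$.** Among the resampled replicates of a given point, those after the first $M$ accept their proposal without a test.

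The original move corresponds to $\kappa=M=\infty$. Bounding a proposal covariance from below is usual in adaptive MCMC (Haario et al., 2001), and requires only a rough lower bound on the posterior scale. The cap breaks the exact invariance of the move. Under the conditions of Theorem 2, however, it concerns a vanishing expected proportion of the particles at each stage if $M\to\infty$.

### 2.3 Measuring the error

In the coordinates $x_t(\theta)=n_t^{1/2}(\theta-\bar y_{n_t})$, the target is $\mathcal N(0,I)$. Write $\mathcal N(m_t,V_t)$ for $q_t$ in these coordinates, and put $q_0=\pi_0$. Define

$$F_t=\mathrm{KL}(q_t|\pi_t)=\tfrac12\{|m_t|^2+\operatorname{tr}V_t-K-\log\det V_t\},$$

$$\mathcal E_T=\max_{1\le t\le T}\Big\{F_t^{1/2}+\frac1t\sum_{s=1}^t\|V_s-I\|_F\Big\}.$$

If some $V_t$ is singular, the algorithm stops and the error is infinite. Since $\lambda-1-\log\lambda\ge(\lambda^{1/2}-1)^2$, we have

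$$|m_t|^2+\|V_t^{1/2}-I\|_F^2\le2F_t.\tag{1}$$

The relevant scale for $\mathcal E_T$ is $K^{1/2}$, which is the error made when a fixed proportion of the variances are wrong by a fixed factor. If $\mathcal E_T=o(K^{1/2})$, the mean square error per coordinate of the estimated posterior means and standard deviations is negligible compared with the posterior variance.

## 3 Stability of the particle system

Let $K\to\infty$ and $\ell=(\log K)^2$. We fix any constant $A\ge7$ and assume throughout that

$$\ell^{-A}\le\delta\le\ell^{-7},\qquad K<H\le K^2,\qquad K\le T\le K^A.\tag{2}$$

In particular, $\log(N/n_0)$ may be any fixed power of $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(K^{-a})$ for every $a>0$.

### 3.1 How many particles are necessary?

**Theorem 1** *Assume (2), and let $\kappa,M\in[1,\infty]$. There is a constant $C=C(A)$ such that, if $H\le K^2/(\log K)^C$, then w.o.p.*

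$$\mathcal E_T\ge\mathcal E_K\ge\min\Big\{\frac{K^{1/2}}{15},\ \frac{K^2}{H(\log K)^C}\Big\}.$$

*The same holds if the acceptances in step 3 are decided by any rule based on the standardized particles and proposals generated so far, and on independent randomization.*

When $H\le K^{3/2}/(\log K)^C$, the error thus reaches the order $K^{1/2}$. This happens although the initial particles are exact draws, and while the sample size has grown by a factor of at most $e^{2\delta}$.

### 3.2 How many particles are sufficient?

**Theorem 2** *Assume (2), and use the safeguards with $1\le\kappa\le\ell^A$ and $2\le M\le\ell^A$. There is a constant $C=C(A)$ such that, if $H\ge K^{3/2}(\log K)^{2C}$, then w.o.p.*

$$\mathcal E_T\le(\log K)^C\,\frac{K^2}{H}=o(K^{1/2}).$$

*Moreover, for any bounded continuous $h:\mathbb R\to\mathbb R$, the error $\mu_t\{h(u'x_t)\}-\pi_t\{h(u'x_t)\}$ tends to zero in mean square, uniformly in $t\le T$ and in the deterministic unit vector $u$.*

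Both theorems apply to the safeguarded algorithm. In their common range its error is therefore $K^2/H$, up to logarithmic factors. Exact draws would give an error of order $K/H^{1/2}$. By this measure, the $H$ particles are worth about $H^2/K^2$ exact draws, and the algorithm breaks down when this number falls to $K$.

### 3.3 Where does the exponent come from?

Here is an informal account. Put $g_t=\log(q_t/\pi_t)$. This function is quadratic, so moment matching gives

$$\nu_t(g_t)=q_t(g_t)=F_t$$

when the floor is inactive. On average, the current particles score no better than the proposals, however far $q_t$ is from $\pi_t$. The test favours the smaller value of $g_t$. It thus lowers the average by about one standard deviation of $g_t$, which is of order $F_t^{1/2}$. Refitting about $K^2$ parameters to $H$ points raises the average by about $K^2/H$. The two effects balance when $F_t^{1/2}\approx K^2/H$.

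The difficulty is that a particle which rejects its proposal survives, is replicated, and helps to fit the later proposals against which it is tested. We deal with this by labelling each particle with its score at birth, and by showing that the weights eliminate every particle within a polylogarithmic number of stages.

For the lower bound, we build from all the Gaussian innovations a quadratic form on which *every* proposal exceeds its expected value. No selection among the proposals can then prevent a drift.

## 4 Conclusion

In the model studied here, the self-tuned move stabilizes the safeguarded filter by correcting its moments. This correction works from about $K^{3/2}$ particles onwards, and no acceptance rule can lower the exponent.

The results are asymptotic, and the powers of $\log K$ are large. We have not proved Theorem 2 without the safeguards, nor either theorem for non-Gaussian posteriors or adaptive batch sizes. Theorem 1 concerns the mean and the full covariance matrix together, and does not exclude that a particular marginal is well estimated with fewer particles.

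## Appendix - Proofs of theorems 1 and 2

We take $K$ large and run the algorithm up to stage $T+1$. The notations $a\lesssim b$ and $a=\tilde O(b)$ mean $|a|\le(\log K)^Cb$, with $C$ depending only on $A$. Put

$$L=\lceil\ell^4/\delta\rceil\lesssim1,\qquad\eta=3\ell\delta^{1/2},$$

and note that $\eta^3=o(\delta)$. We use three standard facts.

1. For $p\ge2$, the Ornstein-Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from Gaussian $L^2$ to $L^p$ (Nelson, 1973). A polynomial $P$ of degree at most two in Gaussian variables thus satisfies $\|P\|_p\le(p-1)\|P\|_2$ (Janson, 1997, Chapter 5). By the Markov and Hölder inequalities, $|P|\le\ell\|P\|_2$ w.o.p., and $\|P\|_1\ge\|P\|_2/9$.
2. If $n$ martingale differences have conditional $L^p$ norms at most $pc$ for all $p\ge2$, their sum is w.o.p. at most $\ell cn^{1/2}$ in absolute value (Bernstein's inequality).
3. For independent standard normal $z_1,\dots,z_j\in\mathbb R^K$, the operator norm of $\sum_i(z_iz_i'-I)$ is w.o.p. at most $4(jK)^{1/2}+4K$ (Davidson and Szarek, 2001, Theorem II.13).

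Tail bounds are applied conditionally, on the event that the estimates already established hold for the conditioning variables. Unless stated otherwise, union bounds involve polynomially many events.

### A.1 Geometry and lifetime of the particles

Let $r_t=n_t/n_{t-1}-1\in[\delta/K,2\delta/K]$ and $\rho_t=r_t(1+r_t)$. The vectors

$$a_t=n_{t-1}^{-1/2}\sum_{i=n_{t-1}+1}^{n_t}(y_i-\bar y_{n_{t-1}})$$

are orthogonal contrasts, hence independent, with laws $\mathcal N(0,\rho_tI)$. With $w_t=\exp(a_t'x_{t-1}-r_t|x_{t-1}|^2/2)$, a direct calculation gives

$$x_t=(1+r_t)^{1/2}x_{t-1}-(1+r_t)^{-1/2}a_t,\tag{3}$$

$$\log\frac{\pi_t}{\pi_{t-1}}=\log w_t+\frac K2\log(1+r_t)-\frac{|a_t|^2}{2(1+r_t)}.\tag{4}$$

The standardized algorithm thus depends on the data only through the $a_t$. "The past" will refer to the $a_t$ and the simulated variables already used. W.o.p. $|a_t|^2\le3\delta$ for all $t$, so that (3) and its inverse displace any point of norm at most $K$ by at most 1.

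A *value* is a point drawn in step 0 or proposed in step 3. A value born at stage $s$ can be written

$$x_s=m_s+v,\qquad v=V_s^{1/2}z,$$

where the *seeds* $z$ are independent standard normal vectors. By fact 1, w.o.p., all distinct seeds $z,\tilde z$, and all distinct values of a common stage $s$, satisfy

$$\big||z|^2-K\big|+|z'\tilde z|\lesssim K^{1/2},\qquad|v'\tilde v|\le\ell\|V_s\|_F.\tag{5}$$

Call stage $s$ *regular* if $F_k\le K/200$ for all $k\le s$. By (1), we then have

$$|m_s|\le0.1K^{1/2},\qquad\operatorname{tr}V_s^{1/2}\ge0.9K,\qquad0.81K\le\operatorname{tr}V_s\le1.21K.\tag{6}$$

**Lemma 3** *W.o.p., every value born at a regular stage $s$ satisfies $|v|^2\le K\ell$ and $z'v\ge0.89K$. For $s\le t\le s+L$, it satisfies*

$$0.75K\le|x_t|^2\le K\ell,\qquad|x_t-z|\lesssim1+F_s^{1/2},$$

*and, if $t>s$, $|\log w_t|\le\eta$.*

**Proof.** Fact 1 and (1) give $|v-z|^2\le4\ell F_s\le K\ell/50$. Also $|m_s|^2\le2F_s$ and $|x_t-x_s|\le L$. The upper bounds on $|v|$, $|x_t|$ and $|x_t-z|$ follow.

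Both $z'v$ and $z'x_s$ have conditional mean $\operatorname{tr}V_s^{1/2}$ and standard deviation $O(K^{1/2})$. Both therefore exceed $0.89K$, and $|x_t|\ge0.89K/|z|-L\ge0.87K^{1/2}$.

Finally, $a_t'x_{t-1}$ is conditionally centred normal with variance at most $3\delta\ell$. Hence w.o.p. $|\log w_t|\le\ell(3\delta)^{1/2}+\delta\ell\le\eta$. ■

**Lemma 4 (Lifetime)** *For any acceptance rule allowed in Theorem 1, w.o.p., at each regular stage $t$ all the values carried by $\mu_t$ were born after stage $t-L$.*

**Proof.** Fix a value $\theta$ born at stage $s$. Let $R_k$ be its number of replicates in $\mu_k$, and let $\bar w_k=w_k(\theta)/\mu_{k-1}(w_k)$. Resampling multiplies the expected number of replicates by $\bar w_k$, and the move cannot increase this number. So $R_k/\prod_{s<j\le k}\bar w_j$ is a nonnegative supermartingale, which starts at $R_s\le1$. By Markov's inequality, w.o.p. no value satisfies both

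$$R_{s+L}\ge1\quad\text{and}\quad\sum_{k=s+1}^{s+L}\log\bar w_k\le-\ell.\tag{7}$$

Suppose the lemma first fails at the regular stage $t$. Then some value $\theta$ born at $s=t-L$ has $R_t\ge1$, and Lemma 3 applies to all the values of $\mu_{k-1}$ for $s<k\le t$.

Let $\bar x$ and $\Sigma$ be the mean and covariance of $x_{k-1}$ under $\mu_{k-1}$, and let $x=x_{k-1}(\theta)$. Since $|\log w_k|\le\eta$ on the support,

$$|\bar x|\le|m_k|+1+O\{\eta(K\ell)^{1/2}\}\le0.11K^{1/2}.$$

For the same reason, and because $r_k|x_{k-1}|^2\le\eta^2$, a second-order expansion gives

$$\log\mu_{k-1}(w_k)=a_k'\bar x-\tfrac12r_k(|\bar x|^2+\operatorname{tr}\Sigma)+\tfrac12a_k'\Sigma a_k+O(\eta^3).$$

Put $\xi_k=a_k'(x-\bar x)-\tfrac12(a_k'\Sigma a_k-\rho_k\operatorname{tr}\Sigma)$. Then

$$\log\bar w_k=\xi_k-\tfrac12r_k(|x|^2-|\bar x|^2)+o(\delta)\le\xi_k-\delta/3.$$

Define $\xi_k$ by this formula whenever $\theta$ and the values of $\mu_{k-1}$ satisfy $|x_{k-1}|^2\le K\ell$, and as zero otherwise. The $\xi_k$ are martingale differences, with conditional standard deviations $O\{(\delta\ell)^{1/2}\}$. By facts 1 and 2, their sum over $L$ stages is w.o.p. $O(\ell^{7/2})$, for every value. As $L\delta\ge\ell^4$, our value $\theta$ satisfies (7), a contradiction. ■

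In particular, if $t-1$ is regular, $\nu_t$ is carried by values born at stages $t-L,\dots,t-1$. Negative stages are always omitted from such ranges.

### A.2 The lower bound

**Proof of Theorem 1.** Let $1\le\tau\le K$ be a deterministic integer, chosen below. We may work on the event $\mathcal E_\tau\le K^{1/2}/15$. Stage $\tau$ is then regular, and

$$\sum_{s=0}^\tau\|V_s\|_F\le3\tau K^{1/2}.\tag{8}$$

Order the $H\tau$ seeds of stages $0,\dots,\tau-1$ by stage, and then by index. Put

$$\alpha=8(H\tau K)^{1/2},\qquad G=\alpha I+\sum_z(zz'-I),$$

the sum being over these seeds. By fact 3, all its partial sums have operator norm at most $\alpha$. In particular $0\preceq G\preceq2\alpha I$.

We first show that every value born at a stage $s<\tau$ satisfies

$$v'Gv\ge\operatorname{tr}(GV_s)+K^2/2-\tilde O(\alpha\|V_s\|_F).\tag{9}$$

Split $G=G^-+(zz'-I)+G^+$, where $G^+$ collects the seeds that come after $z$. Take the trace of each part against $vv'-V_s$.

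- The seed $z$ is independent of $(G^-,V_s)$. The first part is therefore conditionally centred, with standard deviation $\sqrt2\|V_s^{1/2}G^-V_s^{1/2}\|_F\le3\alpha\|V_s\|_F$.
- The second part equals $(z'v)^2-2|v|^2+\operatorname{tr}V_s$, which exceeds $K^2/2$ by Lemma 3.
- The later seeds are independent of $(v,V_s)$. Given this pair, the third part is centred, with standard deviation at most $(2H\tau)^{1/2}\|vv'-V_s\|_F\lesssim\alpha K^{1/2}$. By (6), $K^{1/2}\le2\|V_s\|_F$.

Fact 1 now yields (9).

Fix $1\le t\le\tau$. Let $p_i$ be the masses of the distinct values under $\nu_t$. Let $P_s$ be the total mass of those born at stage $s$, and $\bar v_s$ their weighted mean of $v$. Within this group, $x_t$ equals $(n_t/n_s)^{1/2}v$ plus a constant vector. Dropping the covariance between groups, and noting that the floor can only increase $V_t$, we get

$$V_t\succeq\sum_ip_iv_iv_i'-\sum_sP_s\bar v_s\bar v_s'.\tag{10}$$

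Each value satisfies $|x_t-m_t|^2\ge K/2$, by Lemma 3 and (6), and also $p_i|x_t-m_t|^2\le\|V_t\|_F$. Hence $p_i\le2\|V_t\|_F/K$. Expanding the square and using (5),

$$P_s|\bar v_s|^2\le K\ell\max_ip_i+\ell\|V_s\|_F\le2\ell\|V_t\|_F+\ell\|V_s\|_F.$$

Put $\psi_t=\operatorname{tr}\{G(V_t-I)\}$. Taking the trace of (10) against $G\succeq0$ and using (9), we obtain

$$\psi_t\ge\min_{t-L\le s<t}\psi_s+\frac{K^2}2-\tilde O\Big(\alpha\sum_{s=t-L}^t\|V_s\|_F\Big).$$

Iterate this inequality backwards from $\tau$ until $\psi_0=0$ is reached. At least $\tau/L$ iterations are needed, and each stage enters at most $L+1$ remainders. By (8),

$$\psi_\tau\ge\tau\Big\{\frac{K^2}{2L}-QK(H\tau)^{1/2}\Big\},$$

where $Q\ge1$ is a power of $\log K$ that does not depend on $\tau$.

Choose $\tau=\lfloor K^2/(16L^2Q^2H)\rfloor$. It lies in $[1,K]$ if $C$ is large enough, and it gives $\psi_\tau\ge\tau K^2/(4L)$. On the other hand, (1) and (6) give

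$$\psi_\tau\le2\alpha\|V_\tau^{1/2}-I\|_F\|V_\tau^{1/2}+I\|_F\le70K(H\tau F_\tau)^{1/2}.$$

Therefore $F_\tau^{1/2}\ge K(\tau/H)^{1/2}/(280L)$. This exceeds $K^2/\{H(\log K)^C\}$ for $C$ large enough. ■

### A.3 The upper bound

The safeguards of Theorem 2 are now in force. Recall that $g_t=\log(q_t/\pi_t)$. For a proposal with seed $z$,

$$g_t-F_t=m_t'V_t^{1/2}z+\tfrac12\{z'(V_t-I)z-\operatorname{tr}(V_t-I)\}.$$

Its variance is $\sigma_t^2=m_t'V_tm_t+\tfrac12\|V_t-I\|_F^2$. Since $V_t\succeq I/\kappa$ and $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$,

$$F_t\le\kappa\sigma_t^2.\tag{11}$$

Let $\hat V_t$ be the covariance of $x_t$ under $\nu_t$. Then

$$\nu_t(g_t)-F_t=\tfrac12\operatorname{tr}\{(V_t^{-1}-I)(V_t-\hat V_t)\}\ge0,\tag{12}$$

because $V_t-\hat V_t$ is nonnegative and is carried by the eigenspace where $V_t^{-1}=\kappa\ge1$.

Give each value $\theta$, born at stage $s$, the permanent *label* $b(\theta)=g_s(\theta)$. Initial values have label zero. By fact 1, w.o.p. all labels satisfy

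$$|b-F_s|\le\ell\sigma_s.\tag{13}$$

If $t-1$ is regular, Lemmas 3 and 4 give $|m_t|^2\le K\ell$ and $\operatorname{tr}V_t\le2K\ell$. With the floor, this yields the crude bounds

$$F_t+\sigma_t\lesssim K,\qquad|g_t|+|b|\lesssim K\ \text{ on the support of }\nu_t.\tag{14}$$

The next lemma limits the effect of fitting $q_t$ to the points at which it is evaluated. It uses a likelihood-ratio bound over a finite family of densities, as in Barron and Cover (1991).

**Lemma 5 (Overfitting)** *W.o.p., whenever $t-1$ is regular,*

$$\sum_\theta\{g_t(\theta)-b(\theta)\}_+\lesssim K^2,$$

*the sum being over all the values born at stages $t-L,\dots,t-1$.*

**Proof.** For a value born at stage $s$, we have $g_t-b=\log(q_t/q_s)-\log(\pi_t/\pi_s)$. By (4) and Lemma 3, the last logarithm is at most $L$ in absolute value. Its total contribution is at most $HL^2\lesssim K^2$.

Work in the coordinates of stage $\max(t-L,0)$. The values concerned and the mean of $q_t$ have norm at most $K$, and the covariance of $q_t$ has its eigenvalues in $[K^{-1},K^2]$. On this range, the normal log-density is $K^{O(1)}$-Lipschitz in its parameters. There is thus a deterministic family of $\exp\{O(K^2\log K)\}$ normal laws, one of which satisfies $|\log(q/q_t)|\le1$ on the ball of radius $K$.

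For a fixed $q$ in the family, each draw from $q_s$ satisfies $E\{\max(1,q/q_s)\mid\text{past}\}\le2$. The product of these variables over the values concerned has expectation at most $2^{HL}$. Hence

$$\mathrm P\Big[\sum_\theta\{\log(q/q_s)(\theta)\}_+>HL+K^2\ell\Big]\le e^{-K^2\ell}.$$

A union bound over the family completes the proof. ■

**Lemma 6 (Resampling and move)** *There is a deterministic $W$, with $1\le W\lesssim K^2/H$, such that w.o.p., whenever $t-1$ is regular,*

$$F_t\le\nu_t(b)+W,\qquad\mu_t(b)\le\nu_t(b)-\sigma_t/90+W.$$

**Proof.** Owing to the cap, each value has $\nu_t$-mass at most $e^{2\eta}M/H\le1.1M/H$. The first inequality then follows from (12) and Lemma 5.

For the second, put

$$U=\frac1H\sum_{j=1}^H\{b(\theta_j^r)+g_t(\theta_j^m)-g_t(\theta_j^r)\}.$$

Then $\mu_t(b)-U=H^{-1}\sum_j(g_t-b)(\theta_j^r)$, where the sum is over the indices whose proposal is accepted. W.o.p. no value is resampled more than $M\ell$ times, by a binomial tail bound. So Lemma 5 gives

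$$\mu_t(b)\le U+\tilde O(K^2/H).$$

We now bound the mean of $U$, conditionally on everything up to step 1 of stage $t$. Fix a value $\theta$ of $\nu_t$. Let $d=g_t(\theta)-F_t$, and let $Y=g_t(\theta^p)-F_t$ with $\theta^p\sim q_t$. By Jensen's inequality and fact 1,

$$\Gamma:=E|d-Y|\ge\max(|d|,\sigma_t/9).$$

An untested replicate of $\theta$ changes its value of $g_t$ by $-d$ on average. For a tested replicate, the mean change is

$$E\{(Y-d)\min(1,e^{d-Y})\}\le1-E(d-Y)_+=1-(d+\Gamma)/2.$$

The number $R$ of resampled replicates of $\theta$ is binomial, with mean at most $1.1M$. Since $(R-M)_+\le R^2/(4M)$ and $M\ge2$,

$$\varphi:=\frac{E(R-M)_+}{ER}\le\frac{1+1.1M}{4M}\le0.4.$$

The mean change per replicate is therefore at most

$$1-\frac{(1-\varphi)(d+\Gamma)}2-\varphi d\ \le\ 1-\frac d2-\frac{(1-2\varphi)\Gamma}2\ \le\ 1-\frac d2-\frac{\sigma_t}{90}.$$

By (12), $\nu_t(d)\ge0$. Averaging under $\nu_t$ gives $EU\le\nu_t(b)+1-\sigma_t/90$.

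It remains to control $U-EU$. Given the resampled particles, the terms of $U$ are independent, with $L^p$ norms $\tilde O(pK)$ by (14). Their conditional mean depends only on the replicate counts, and the conditional mean of $U$ changes by $\tilde O(K/H)$ when one resampled particle is changed. Fact 2 and the bounded differences inequality (McDiarmid, 1989) give, w.o.p.,

$$|U-EU|\lesssim K/H^{1/2}\le K^2/H.\qquad■$$

**Remark** Put $\lambda=ER\le e^{2\eta}M$. As $\operatorname{Var}R\le\lambda$, the quantity $E(R-M)_+$ is at most $\lambda/(2M)$ if $\lambda\le M/2$, and at most $\lambda^{1/2}+(\lambda-M)_+$ otherwise. So $\varphi\to0$ uniformly when $M\to\infty$, as announced in §2.2.

**Lemma 7 (Reweighting)** *The number $W\lesssim K^2/H$ can be chosen so that the following also holds. For any deterministic $F^*\in[1,K/200]$, there is a deterministic $\varepsilon\lesssim(F^*/K)^{1/4}$ such that w.o.p., whenever $F_s\le F^*$ for all $s<t$,*

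$$|\nu_t(b)-\mu_{t-1}(b)|\le\varepsilon\{B_{t-1}-\mu_{t-1}(b)\}+W,$$

*where $B_{t-1}$ is the largest label carried by $\mu_{t-1}$.*

**Proof.** Write $\mu=\mu_{t-1}$. Let $x^i$ be its distinct values in the coordinates $x_{t-1}$, and $p_i\le M/H$ their masses. By (5) and Lemmas 3 and 4,

$$\big||x^i|^2-K\big|\lesssim(KF^*)^{1/2},\qquad|(x^i)'x^j|\lesssim(KF^*)^{1/2}\quad(i\ne j).\tag{15}$$

Let $f\ge0$ be a function on these values, determined by the past. With $\zeta=\rho_t^{-1/2}a_t$, define

$$X(\rho)=\sum_ip_if_i\big\{\exp(\rho^{1/2}\zeta'x^i-\rho|x^i|^2/2)-1\big\}.$$

Since $\rho_t-r_t=r_t^2$, we have $\mu(fw_t)-\mu(f)=X(\rho_t)+O\{\mu(f)/K\}$.

The Ornstein-Uhlenbeck operator with correlation $\ell^{-1/2}$ maps $X(\ell\rho_t)$ to $X(\rho_t)$. By fact 1,

$$\|X(\rho_t)\|_{\ell+1}^2\le\sum_{i,j}p_ip_jf_if_j\big[\exp\{\ell\rho_t(x^i)'x^j\}-1\big]\lesssim(F^*/K)^{1/2}\mu(f)^2+\frac{\max f^2}H.$$

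Here we separated the diagonal terms, and used that all the exponents are at most $3\delta\ell^2\le1$ in absolute value. Markov's inequality gives, w.o.p.,

$$|\mu(fw_t)-\mu(f)|\lesssim(F^*/K)^{1/4}\mu(f)+H^{-1/2}\max f.$$

This also applies to $f=1$, and $\mu(w_t)\ge1/2$. The same bound therefore holds for $|\nu_t(f)-\mu(f)|$. Take $f=B_{t-1}-b$. By (14), $H^{-1/2}\max f\lesssim K^2/H$. ■

**Proof of Theorem 2.** Put $\Phi^*=\kappa(541LW)^2$ and $F^*=\Phi^*+2W\lesssim K^4/H^2$. If $C$ is large enough, the assumption on $H$ ensures that $F^*\le K/200$, and that the corresponding $\varepsilon$ of Lemma 7 satisfies

$$364\,\varepsilon L\ell\le1.\tag{16}$$

We work on the event where all the previous estimates hold. Let $\Lambda_t=\mu_t(b)$ and, for $t\ge1$,

$$J_t=|\nu_t(b)-\Lambda_{t-1}|,\qquad D_t=\nu_t(b)-\Lambda_t+W,\qquad Z_t=J_t+91\ell D_t.$$

These three quantities are set to zero for $t\le0$. As is customary for delay equations, we use a Lyapunov function with memory:

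$$\Phi_t=\Lambda_t+2\varepsilon\sum_{k=0}^{L-1}(L-k)Z_{t-k}.$$

We prove by induction that $F_t\le F^*$ and $\Phi_t\le\Phi^*$. Both sides on the left vanish at $t=0$. Assume the bounds hold before stage $t$. Lemma 6 then gives $D_s\ge\sigma_s/90\ge0$ for all $s\le t$.

By (13) and Lemma 6, the label of a value born at a stage $s<t$ satisfies

$$b\le F_s+\ell\sigma_s\le\Lambda_s+91\ell D_s.$$

Moreover $\Lambda_{k-1}-\Lambda_k\le J_k+D_k$. With Lemma 4, this gives $B_{t-1}-\Lambda_{t-1}\le\sum_{k=1}^LZ_{t-k}$. Lemma 7 then yields

$$J_t\le W+\varepsilon\sum_{k=1}^LZ_{t-k}.\tag{17}$$

Consequently

$$F_t\le\Lambda_{t-1}+J_t+W\le\Phi_{t-1}+2W\le F^*,\tag{18}$$

and stage $t$ is regular.

Next, $\Lambda_t-\Lambda_{t-1}\le J_t-D_t+W$, while (16) gives $2\varepsilon LZ_t\le(J_t+D_t)/2$. Using (17) again,

$$\Phi_t-\Phi_{t-1}=\Lambda_t-\Lambda_{t-1}+2\varepsilon LZ_t-2\varepsilon\sum_{k=1}^LZ_{t-k}\le3W-\frac{J_t+D_t}2.\tag{19}$$

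Let $S=\sum_{k=0}^{L-1}(J_{t-k}+D_{t-k})$. If $S>6LW$, summing (19) gives $\Phi_t\le\Phi_{\max(t-L,0)}\le\Phi^*$.

If $S\le6LW$, then $\sigma_s\le540LW$ at the birth stage of every value of $\mu_t$. By (11), (13) and (16),

$$\Phi_t\le\Lambda_t+S/2\le\kappa(540LW)^2+540\ell LW+3LW\le\Phi^*.$$

This completes the induction, and shows that $\max_tF_t^{1/2}\lesssim K^2/H$.

Applying (18) at stage $t+1$ gives $\Phi_t\ge-2W$. Summing (19) then gives $\sum_{s\le t}D_s\le10Wt$. Since $\|V_s-I\|_F\le\sqrt2\sigma_s\le128D_s$, we conclude that $\mathcal E_T\lesssim K^2/H$.

The last assertion follows from the argument of Diaconis and Freedman (1984). Rotating all the seeds and all the $a_t$ rotates the standardized particles, whose joint law is therefore rotation invariant. We may thus replace $u$ by an independent uniform unit vector.

For $C$ large enough, the bounds in (15) are $o(K)$ at every stage. Conditionally on the particles, $(u'x^i,u'x^j)$ then converges in law to $\mathcal N(0,I_2)$, uniformly over pairs of distinct values. Pairs of equal values have total mass at most $M/H\to0$. The mean of $\mu_t\{h(u'x_t)\}$ therefore converges to the standard normal expectation of $h$, and its variance tends to zero, uniformly in $t$. ■
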